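# How Many Blocks Does a Fair Ranking Need? Tight Bounds for Compressing Cross-Group Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

A bipartite ranking can be made fairer by changing how the ranked lists of two protected groups are interleaved. The resulting cross-group ordering may switch between the groups at almost every position. In this paper we ask how many switches are needed, and we answer up to constant factors. Every cross-group ordering of $n$ instances can be replaced by one with $O(n^{2/3})$ single-group blocks and **exactly** the same AUC, cross-group AUCs and pairwise ranking fairness. With only $m$ blocks, the disparity can be kept to within one pair of instances at an AUC loss of $O(1/m^2)$, independently of $n$. Both bounds are tight, already for optimal and perfectly fair orderings. Neither assumes anything about the base model, such as calibration or concave ROC curves. As a consequence, $O(n^{1/4})$ score bands match any order-preserving adjustment on test data up to sampling error.

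## 1 Introduction

Risk scores decide who is treated, audited or interviewed first, and their errors can fall unevenly on protected groups. For binary decisions there are very short remedies. Equalized odds, for example, can be enforced with at most two thresholds per group and a coin [6].

For rankings, fairness is commonly measured by the cross-group AUC (xAUC) [8] or by pairwise ranking fairness (PRF) [1]. Kallus and Zhou [8] reduce the xAUC disparity with a logistic transformation of one group's scores. Cui et al. [2] take a non-parametric approach. Their method `xOrder` searches over interleavings of the two ranked lists and transfers the result to test data by interpolation. This gives better empirical trade-offs, but the description of the adjustment is as long as the training set. They also show that a small disparity alone needs just three blocks: one list can be inserted whole into the other.

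What lies between three blocks and $n$ blocks has, to our knowledge, not been studied. An ordering with $m$ blocks is a table of $m$ score bands, which can be published and audited. How large must $m$ be before it loses nothing in utility or fairness?

In this paper we show that the answer is $\Theta(n^{2/3})$. The worst-case AUC loss is $\Theta(1/m^2)$ for $m\le cn^{2/3}$ and is zero for $m\ge Cn^{2/3}$. The upper bounds apply to every ordering, optimal or not. They therefore cover every trade-off parameter and the output of any order-preserving post-processing method.

## 2 Related Works

Ranking fairness can be imposed during training [1, 12, 17] or afterwards [2, 3, 8, 10]. The journal version of `xOrder` [3] treats more groups and adds a label-free metric. FairPOT [10] transports a chosen proportion of one group's scores. We know of no result in this literature that bounds the complexity of an adjustment while retaining its utility. Rounding an ordering to a grid of quantiles gives an error of $O(1/m)$ and no sublinear exact bound.

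The closest results concern orderings that maximize a positive linear combination of the two xAUCs. This is the problem of scheduling two chains, solved by Sidney [15]. In ROC language, one merges the segments of the two ROC convex hulls [13] by their weighted slopes. Such a hull has $O(n^{2/3})$ segments, a phenomenon going back to Jarník [7]. In the equivalent setting of isotonic regression, Dimitriadis et al. [4] proved the bound $3n^{2/3}$, and Rossellini et al. [14] sharpened it. Our lower bound adapts Jarník's construction.

These results do not cover fairness constraints, because the achievable set is not convex. Suppose each list consists of negatives followed by positives. Then the xAUC pairs $(1,0)$ and $(0,1)$ are achievable, but the only fair pair is $(0,0)$. A fair optimum may thus maximize no positive linear combination, and the ROC hulls do not describe it. Our contribution is to reach all achievable pairs.

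We borrow three standard tools: Shapley–Folkman rounding [16], a Whitney-type covering, and an equal-sums argument [9] of the kind used for proximity bounds in integer programming [5]. Each is proved in the form needed.

## 3 Notations and Problem Settings

Let $\mathrm p^a,\mathrm p^b$ list the instances of groups $a,b$ by decreasing score. Their lengths are $n^a,n^b$, and $n=n^a+n^b$. Group $g$ has $n^g_y\ge1$ instances with label $y\in\{0,1\}$. Put $n_y=n^a_y+n^b_y$, $k_{ab}=n_1^an_0^b$ and $k_{ba}=n_1^bn_0^a$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1 (Cross-Group Ordering [2]).** A cross-group ordering $o$, or simply an ordering, is a ranking of all instances that contains $\mathrm p^a$ and $\mathrm p^b$ as subsequences.

Let $U(o)$ count the pairs with a positive of $a$ above a negative of $b$. Let $V(o)$ count the pairs with a positive of $b$ above a negative of $a$.

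**Definition 2 (xAUC [8], PRF [1]).** Set $\mathrm{xAUC}(a,b)=U/k_{ab}$ and $\mathrm{xAUC}(b,a)=V/k_{ba}$. Let $\mathrm{PRF}(g)$ be the probability that a random positive of $g$ is above a random negative of either group. The disparities $\Delta\mathrm{xAUC}$ and $\Delta\mathrm{PRF}$ are the absolute differences between the two groups' values.

Up to additive terms that do not depend on $o$,

$$\mathrm{AUC}=\frac{U+V}{n_0n_1},\qquad \mathrm{PRF}(a)-\mathrm{PRF}(b)=\frac{n_0^b}{n_0}\mathrm{xAUC}(a,b)-\frac{n_0^a}{n_0}\mathrm{xAUC}(b,a).\tag{1}$$

So $(U,V)$ determines the utility and both disparities.

**Definition 3 (Blocks).** A block of $o$ is a maximal run of consecutive instances from one group. The number of blocks is $|o|$.

We say that $o'$ *dominates* $o$ if $U(o')\ge U(o)$ and $V(o')\ge V(o)$. The next proposition reduces exact matching to domination.

**Proposition 1.** *Let $u,v$ be integers with $U(o^-)\le u\le U(o^+)$ and $V(o^-)\le v\le V(o^+)$. Then some ordering with at most $|o^-|+|o^+|+5$ blocks has $(U,V)=(u,v)$.*

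The proof is in Appendix A.

**Problem Setting.** Given an ordering $o$, we seek an ordering with few blocks whose pair $(U,V)$ equals that of $o$, or is nearly as good.

## 4 Algorithm

As in [2], an ordering is a monotone path in the grid of pairs of prefixes. Its blocks are the straight pieces of the path. A standard resource-constrained path recursion finds the best paths with few pieces.

> **Algorithm 1: compress an ordering $o$**
> 1. For each pair of prefixes, last group, number of blocks and value of $V$, compute the largest and smallest $U$ by appending one instance at a time.
> 2. Read off orderings $o^+$ and $o^-$ with fewest blocks such that $o^+$ dominates $o$ and $o$ dominates $o^-$.
> 3. Apply the construction of Proposition 1 with $(u,v)=(U(o),V(o))$.

The table has $O(n^4m)$ entries for up to $m$ blocks, so the running time is polynomial. Our main result bounds the size of the output.

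**Theorem 1.** *For any two lists and any ordering $o$, there is an ordering $o'$ with*
$$|o'|\le Cn^{2/3},\qquad U(o')=U(o),\qquad V(o')=V(o).$$

In particular, the objective $\mathrm{AUC}-\lambda\,\Delta\mathrm{xAUC}$ of [2] has a global maximizer with $O(n^{2/3})$ blocks for every $\lambda$. The same holds with $\Delta\mathrm{PRF}$, or with hard constraints on either disparity.

For smaller budgets, let $\delta=\max(1/k_{ab},1/k_{ba})$, the largest effect of a single pair on an xAUC.

**Theorem 2.** *Let $\Delta$ be $\Delta\mathrm{xAUC}$ or $\Delta\mathrm{PRF}$. For any two lists, any ordering $o$ and any $m\ge6$, there is an ordering $o'$ with*
$$|o'|\le m,\qquad \mathrm{AUC}(o')\ge \mathrm{AUC}(o)-C/m^2,\qquad \Delta(o')\le\Delta(o)+\delta .$$
*For $\Delta=\Delta\mathrm{xAUC}$, moreover, neither xAUC decreases by more than $C/m^2$.*

The proofs are in Appendices B–D. To see the exponent, imagine that all blocks have size about $s$, and draw the ROC polygon of group $b$ through the points where the ordering cuts it.

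- Moving one block changes $U$ and $V$ by $O(s^2)$. If far more than $s^2$ vertices were straight or bent the wrong way, some of these moves would cancel in $V$ without lowering $U$, and would remove blocks.
- Every other vertex turns by at least about $1/s^2$. If the total turning is bounded, there are only $O(s^2)$ of these too.

Together with $ms=n$, this gives $m=O(n^{2/3})$. The difficulty is that the polygon is not convex and the block sizes are arbitrary, so it can turn back and forth at many scales. Appendix B shows that too much of this would allow an improvement of the ordering.

**The testing phase.** An *order-preserving rule* is a total order on (score, group) pairs that respects the scores within each group. An ordering with $m$ blocks defines such a rule with $m$ *bands*: cut each group's score range between its blocks, and rank the bands as the blocks are ranked.

**Corollary 1.** *Let the training sample be i.i.d. with continuously distributed scores. Condition on the four sizes $n^g_y$, and let $n_*$ be the smallest. With probability at least $1-\zeta$, the following holds for all order-preserving rules at once. There is a rule with at most $n_*^{1/4}+6$ bands, cut using the training sample, whose population AUC is lower, and whose population $\Delta\mathrm{xAUC}$ is higher, by at most $C\sqrt{\log(8/\zeta)/n_*}$.*

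## 5 Tightness Discussion

**Fewer blocks.** One family of lists matches both upper bounds.

**Theorem 3.** *For infinitely many $n$ there are two lists with the following properties. Some ordering $o^*$ maximizes AUC and has $\Delta\mathrm{xAUC}=\Delta\mathrm{PRF}=0$. For $m\le cn^{2/3}$, every ordering with at most $m$ blocks has AUC at most $\mathrm{AUC}(o^*)-c/m^2$.*

On these lists, every maximizer of $\mathrm{AUC}-\lambda\Delta$ has $\Omega(n^{2/3})$ blocks, for every $\lambda\ge0$.

**A third metric.** Theorem 1 is not a general property of pairwise statistics. The label-free metric of [3] is based on the number of pairs with an instance of $a$ above an instance of $b$.

**Proposition 2.** *For every $n$ divisible by $4$, there are lists and an ordering for which preserving this number together with $U$ and $V$ requires at least $n/2-1$ blocks.*

Both proofs are in Appendix E.

## 6 Conclusion

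We determined how complex a post-hoc ordering adjustment for two groups must be. In the worst case, $\Theta(n^{2/3})$ blocks reproduce its utility and fairness exactly, and fewer blocks cost $\Theta(1/m^2)$ in AUC. The result also marks a limit of the metrics: xAUC and PRF cannot certify that two groups are finely mixed. We have not optimized the constants, which are large, and we make no empirical claims. The case of three or more groups remains open.

## A Proof of Proposition 1

Identify an ordering with the set $D$ of pairs $(i,j)$ such that the $i$-th instance of $a$ is above the $j$-th instance of $b$. These are exactly the sets $\{(i,j):j>t_i\}$ with $0\le t_1\le\dots\le t_{n^a}\le n^b$.

Call the distinct values of $t_i$ strictly between $0$ and $n^b$ the *cuts*. An ordering with $r$ cuts has between $2r+1$ and $2r+3$ blocks. Unions and intersections of orderings are orderings, and they create no new cuts. Adding one pair raises $U$ by one, lowers $V$ by one, or changes neither.

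Let $Z_0=\emptyset,Z_1,\dots$ add all pairs one at a time, row by row, so that each $Z_k$ has at most one cut. The *chain through $D$* consists of the sets $Z_k\cap D$ followed by the sets $Z_k\cup D$. It grows from the empty set to the full set by at most one pair per step. Each member is comparable with $D$ under inclusion and has at most one new cut.

Let $(D_k^+)$ and $(D_l^-)$ be the chains through $o^+$ and $o^-$. Call an ordering *level* if $U-V=u-v$. Each chain contains a level member. A level member of the first chain has $U\ge u$ or $V\ge v$ by comparability, and hence has $U\ge u$. Likewise, a level member of the second chain has $U\le u$.

Start from a level set $D_k^+\cup D_l^-$ with $l=0$. In each round, decrease $k$ by one, and then increase $l$ until the set is level again. This is possible because the full set maximizes $U-V$. The first step lowers $U$ by at most one, and the second raises it by at most one.

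We start with $U\ge u$ and finish, at $k=0$, with $U\le u$. So some level set on the way has $U=u$, and thus $V=v$. It has at most two cuts besides those of $o^+$ and $o^-$, which gives the bound on blocks. ∎

## B Analysis on Efficient Orderings

Give each instance a positive weight, with total weight $w$, and count a pair with the product of its two weights. Unit weights give the counts $U,V$ and $w=n$. The weights $1/n^g_y$ give the two xAUCs and $w=4$.

Number the blocks $1,\dots,m$, and let $P_i,N_i$ be the positive and negative weight of block $i$. An *interval* is a set of consecutive blocks. It is *$\tau$-rich* if each of the four group–label classes has weight at least $\tau$ in it.

A *regrouping* of $o$ is an ordering that keeps each block of $o$ contiguous. It has at most $m$ blocks, and we write $(\Delta U,\Delta V)$ for the change it causes. Call $o$ *efficient* if

- every block except possibly the first and last contains both labels, and
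- every regrouping that dominates $o$ has $\Delta U=\Delta V=0$.

Throughout this appendix, $o$ is efficient.

### B.1 Windows and lotteries

For an $a$-block $i$, let $z_i=(x_i,y_i)$ be the positive and negative weight of $b$ above it. Both coordinates increase strictly with $i$. Summing over $a$-blocks,
$$V=\sum N_ix_i,\qquad U=\text{const}-\sum P_iy_i .$$

For $a$-blocks $p<q$, the *window* $(p,q)$ consists of the blocks strictly between them. Put $X=x_q-x_p$ and $Y=y_q-y_p$. Let $\ell_{pq}$ be the affine function whose graph passes through $z_p$ and $z_q$. Summing over the $a$-blocks of the window, define
$$\text{area}=Y\sum P_i,\qquad \text{gain } g=\sum P_i\bigl(y_i-\ell_{pq}(x_i)\bigr).$$
Two regroupings of a window differ in $U$ by at most its area. Changes made in disjoint windows add up.

The *threshold lottery* draws $\xi$ uniformly from $(x_p,x_q)$. It moves the $a$-blocks with $x_i<\xi$ to the top of the window and the others to the bottom. With $B_i=\mathbb I[x_i<\xi]$, block $i$ moves to $z_q-B_i(X,Y)$. Since $\mathbb EB_i=(x_q-x_i)/X$,
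$$\Delta U=g+Y\sum P_i(B_i-\mathbb EB_i),\qquad \Delta V=-X\sum N_i(B_i-\mathbb EB_i).\tag{2}$$
Its mean change is therefore $(g,0)$.

**Lemma 1.** *Take disjoint windows of area at most $A$, each with a lottery over its regroupings, and let $(u,v)$ be the total mean change. There are two choices of one outcome per window, differing in at most one window, some mixture of which has $\Delta V=v$ and $\Delta U\ge u$. One of the two has $\Delta V\ge v$ and $\Delta U\ge u-A$.*

*Proof.* Maximize the mean of $\Delta U$ over the probabilities of the outcomes, keeping the mean of $\Delta V$ equal to $v$. This linear program has one equation per window and one more. A basic optimal solution therefore randomizes in at most one window, between two outcomes. For the last claim, take the outcome with the larger $\Delta V$. ∎

For an interval $E$, let $\gamma_E(A)\ge0$ be the largest total gain of a family of disjoint windows in $E$, each of area at most $A$. Every area is at most $w^2$, so Lemma 1 and efficiency give
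$$\gamma_E(A)\le\min(A,w^2).\tag{3}$$
Given $\tau>0$, put
$$\Lambda_E=\int_{\tau^2}^\infty\gamma_E(A)\,\frac{dA}{A^2}.$$

### B.2 Points above a chord

**Lemma 2.** *Take triples $p<i<q$ of $a$-blocks whose windows $(p,q)$ are disjoint and lie in $E$. Suppose each has $P_i(y_q-y_p)\ge\tau^2$. Then*
$$\sum\frac{\bigl(y_i-\ell_{pq}(x_i)\bigr)^+}{y_q-y_p}\le\Lambda_E .$$

*Proof.* Fix a triple. Put $d_j=y_j-\ell_{pq}(x_j)$ and $Y=y_q-y_p$, and assume $d_i>0$. For $0\le t<d_i$, let $I(t)$ be the maximal run of successive $a$-blocks around $i$ with $d_j>t$. Let $\nu(t)=\sum_{j\in I(t)}P_j$, a nonincreasing right-continuous function.

Given $A$, let $t_0$ be the least $t$ with $\nu(t)Y\le A$, if there is one. The two $a$-blocks flanking $I(t_0)$ have $d_j\le t_0$. They bound a subwindow of $(p,q)$ with area at most $A$ and gain at least
$$\sum_{j\in I(t_0)}P_j(d_j-t_0)\ge\int_{t_0}^{d_i}\nu(t)\,dt .$$
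These subwindows are disjoint, so
$$\sum_{\text{triples}}\int_0^{d_i}\nu(t)\,\mathbb I[\nu(t)Y\le A]\,dt\le\gamma_E(A).$$
Multiply by $A^{-2}$ and integrate over $A\ge\tau^2$. Since $\nu(t)Y\ge\tau^2$, the left side becomes $\sum d_i/Y$. ∎

Inequality (3) alone gives $\Lambda_E=O(\log(w/\tau))$, which would leave a logarithm in our theorems. We remove it by using another part of the ordering to absorb the rounding error of Lemma 1.

**Lemma 3.** *Suppose an interval $E'$ disjoint from $E$ contains $M$ disjoint $\tau$-rich intervals. Put $R=w/(M\tau)\ge4$. Then $\Lambda_E\le C\log R$.*

*Proof.* Let $K\le M$ be an integer larger than a suitable absolute constant. Put
$$h=w/K,\qquad L=\lfloor K^{1/4}\rfloor,\qquad t=h/(2R).$$

*Step 1: windows with small loss.* Since $\lfloor M/K\rfloor\tau\ge t$, we can partition $E'$ into $K$ intervals that are $t$-rich. Call them chunks. Form $\lfloor K/L\rfloor$ disjoint runs of $L$ consecutive chunks. At least $K/(4L)$ runs have weight at most $4Lh$.

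In such a run, let $\varphi$ be the greatest convex minorant of the points $z_i$, and put $d_i=y_i-\varphi(x_i)\ge0$. Then $\sum P_id_i$ is the total gain of the windows between consecutive vertices of $\varphi$. By (3), these sums total at most $(4Lh)^2$ over all such runs. Fix a run with
$$\sum P_id_i\le 64L^3h^2/K\le64h^2/L .$$
By richness, its $j$-th chunk contains an $a$-block $i_j$ with $d_{i_j}\le128Rh/L$.

Consider the windows $(i_j,i_{j+4})$ for $j=1,5,9,\dots$ with $j+4\le L/2$. There are at least $L/10$ of them. Keep those of weight at most $80h$, which number at least $L/20$. To their right, $\varphi$ extends for at least $(L/2-1)t$ and rises by at most $4Lh$. By convexity, its slopes over these windows lie in $[0,CR]$.

In a kept window $(p,q)$,
$$\ell_{pq}(x_i)-y_i\le\max(d_p,d_q)+80h\cdot(\text{increase of the slope of }\varphi\text{ on }(x_p,x_q)).$$
So the kept windows have total gain $G\ge-CRh^2$. Their areas are at most $Ch^2$.

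*Step 2: they can compensate in both directions.* In each kept window, carry out the threshold move only if $\xi$ exceeds the midpoint of $(x_p,x_q)$, and otherwise do nothing. The covariance of this event with $B_i$ is
$$\kappa_i=\frac{\min(x_i-x_p,\;x_q-x_i)}{2X}.$$
By (2), the total mean change is $(G/2+\rho_U,\,-\rho_V)$. Here $\rho_U$ and $\rho_V$ are the sums over the kept windows of $Y\sum P_i\kappa_i$ and $X\sum N_i\kappa_i$.

Each kept window contains three whole chunks. Thus $t\le X,Y\le80h$, and $\kappa_i\ge t/(2X)$ in the middle chunk. It follows that $\rho_V>0$ and $\rho_U\ge cLh^2/R^3$.

The complementary event gives the mean change $(G/2-\rho_U,\,\rho_V)$. Mix the two lotteries and apply Lemma 1. For each $s\in[-1,1]$ we obtain a regrouping of $E'$ with $\Delta U\ge s\rho_U-e$ and $\Delta V\ge-s\rho_V$, where $e=CRh^2$. By efficiency, every change $(u,v)$ caused by regrouping $E$ satisfies
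$$u+s\rho_U\le e\quad\text{whenever } s\in[-1,1]\text{ and } s\rho_V\le v.\tag{4}$$

*Step 3: $\gamma_E(A)\le e$ for $A\le\rho_U$.* Apply Lemma 1 to the threshold lotteries of a family attaining $\gamma_E(A)$. We get changes $(u_1,v_1)$ and $(u_2,v_2)$ with $v_1\ge0\ge v_2$ and $|u_1-u_2|\le A$. Some mixture of them has $v=0$ and $u\ge\gamma_E(A)$.

If $v_1\ge\rho_V$, then (4) with $s=1$ gives $\gamma_E(A)\le u_1+A\le e$.

Otherwise, (4) shows that $\psi(u,v)=u+v\rho_U/\rho_V$ is at most $e$ at the first point. It shows the same at the second point if $v_2\ge-\rho_V$. If instead $v_2<-\rho_V$, then $\psi(u_2,v_2)\le u_1+A-\rho_U\le u_1\le e$. Evaluating $\psi$ at the mixture gives $\gamma_E(A)\le e$.

*Step 4: integration.* We have shown that
$$\gamma_E(A)\le CRw^2/K^2\quad\text{whenever}\quad A\le cw^2K^{-7/4}R^{-3}.$$
For bounded $K$ this also holds, by (3). Taking the largest admissible $K\le M$ gives
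$$\gamma_E(A)\le C\bigl(R^3\tau^2+R^5A\,(A/w^2)^{1/7}\bigr).$$
If no $K\ge1$ is admissible, this bound follows from (3).

The range $R^3\tau^2\le A\le w^2R^{-35}$ therefore contributes $O(1)$ to $\Lambda_E$. By (3), the remaining ranges contribute $O(\log R)$. ∎

### B.3 Points below a chord

**Lemma 4.** *Take $M$ triples $p<i<q$ of $a$-blocks whose intervals $[p,q]$ are disjoint and $\tau$-rich. Suppose each has $P_p,P_q\ge\tau$ and $\ell_{pq}(x_i)-y_i\ge H$. Then, with $R=w/(M\tau)$,*
$$M^2H\le Cw\log^3R .$$

*Proof.* Since $H\le w$, we may assume that $M$ is large. Let $E$ be the interval spanned by the first $\lfloor M/2\rfloor$ triples. Lemma 3, with the remaining triples in $E'$, gives $\Lambda:=\Lambda_E\le C\log R$.

At least $M/5$ triples in $E$ have $\tau\le x_q-x_p\le4R\tau$. So for some $\sigma$, at least $cM/\log R$ of them have $x_q-x_p\in[\sigma,2\sigma]$. Keep every second one of these, and number their endpoints $0,\dots,k$ from left to right. Successive endpoints differ by at least $\sigma$ in $x$ and at least $\tau$ in $y$. It suffices to prove $k^2H\le Cw(1+\Lambda)$, and we may assume that $k$ is large.

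*A regular grid.* Put $T=100w/k$. Call $B=[r,r']$, for integers $0\le r<r'\le k$, *long* if $y$ rises by more than $T|B|$ from endpoint $r$ to endpoint $r'$. Here $|B|=r'-r$. A minimal subfamily with the same union covers each point at most twice. So the union of the long intervals has length at most $2w/T=k/50$.

Define
$$\omega(r)=\max\Bigl\{1,\ \max_{B\text{ long}}\bigl(|B|-\tfrac12\operatorname{dist}(r,B)\bigr)\Bigr\}.$$
This function is $\frac12$-Lipschitz. It exceeds $1$ only inside the open fivefold dilates of the components of that union, hence at no more than $k/10$ integers.

Define a grid by $r_0=0$ and $r_{l+1}=r_l+\lfloor\omega(r_l)\rfloor$, for as long as this stays at most $k$. It has three properties.

1. Successive steps differ by a factor of at most $3$, by the Lipschitz property.
2. Every $r$ with $\omega(r)=1$ is a grid point, since $\lfloor\omega(r')\rfloor\le r-r'$ for all $r'<r$.
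3. The interval $[r_{l-1},r_{l+1}]$ is not long, since its length exceeds $\omega(r_l)$.

*Total turning.* Consider the polygon through the points $z$ of the grid endpoints. Let two successive edges have widths $X_1,X_2$ and total rise $Y$. Properties 1 and 3 give $Y/\min(X_1,X_2)\le4T/\sigma$. In particular, all slopes lie in $[0,4T/\sigma]$.

Suppose the slope drops by $\beta$ at their common vertex. That vertex then lies above the chord of its neighbours by some $d\ge\beta\min(X_1,X_2)/2$. Hence $\beta\le(8T/\sigma)\,d/Y$. Applying Lemma 2 to the even and odd vertices separately, the drops total at most $16T\Lambda/\sigma$. So the slope increases total at most $(4+16\Lambda)T/\sigma$.

*Charging the triples.* At least $k/4$ kept triples $(p,i,q)$ have $p$ at a position $r\ge1$ with $\omega(r-1)=\omega(r)=1$. For such a triple, let $p'$ be the endpoint at position $r-1$. Then $p',p,q$ are successive vertices of the polygon, and $\tau\le y_i-y_{p'}\le2T$.

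Let $\alpha$ be the signed increase of the slope at $p$. Put $X_1=x_p-x_{p'}\ge\sigma$ and $X_2=x_i-x_p\le2\sigma$. Relative to $\ell_{pq}$, the points $z_{p'},z_p,z_i$ have heights $\alpha X_1$, $0$ and at most $-H$. Therefore
$$d:=y_p-\ell_{p'i}(x_p)\ge\frac{X_1}{X_1+X_2}(H-\alpha X_2),$$
which gives $H\le3d^++2\sigma\alpha^+$.

Lemma 2 for the triples $(p',p,i)$ gives $\sum d^+\le2T\Lambda$. Summing, $kH/4\le CT(1+\Lambda)$, as required. ∎

### B.4 Choosing a scale

**Lemma 5.** *Let $m\ge16$, and let $\mu_3,\dots,\mu_{m-2}$ be positive numbers with sum at most $w$. There are $\tau\ge\min\mu_i$, $M\ge1$ and $\theta\ge1$ with*
$$\frac{M^2}{\tau w}\ge\frac{m^3\sqrt\theta}{16w^2},\qquad \frac{w}{M\tau}\le\theta^{5/4},\tag{5}$$
*such that at least $M/2-6$ indices $i\in[6,m-5]$ are* regular*. This means that $\mu_i\le\tau$, and that every $j$ with $|j-i|\le3$ has $\mu_j>c\tau$ and $P_j+N_j\le Cw/M$.*

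*Proof.* Let $F(\tau)=\#\{i:\mu_i\le\tau\}$. Then $F(4w/m)\ge m/2$. Choose $\tau\in(0,4w/m]$ maximizing $F(\tau)\tau^{-1/4}$, and put $M=F(\tau)$ and $\theta=4w/(m\tau)$. Then $M\ge m\theta^{-1/4}/2$, which gives (5).

At most $c^{1/4}M$ indices have $\mu_j\le c\tau$, and at most $M/C$ blocks weigh more than $Cw/M$. Each of them disqualifies at most seven indices, and the two ends disqualify six more. Take $c$ small and $C$ large. ∎

We will use two symmetries. One exchanges the groups. The other reverses the lists and the ordering and flips all labels. Each exchanges $U$ and $V$, and so preserves domination and efficiency.

## C Proof of Theorem 1

Use unit weights. It suffices to dominate any given ordering by one with $O(n^{2/3})$ blocks. Indeed, flipping all labels sends $(U,V)$ to $(k_{ba}-V,\,k_{ab}-U)$. The same statement then supplies a dominated ordering, and Proposition 1 finishes the proof.

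Among the dominating orderings with fewest blocks, take one that maximizes $U+V$. Let it have $m$ blocks, and suppose $m^3\ge C_0n^2$ for a large constant $C_0$. All other constants below are independent of $C_0$.

If $P_iN_{i+1}=0$, exchanging blocks $i$ and $i+1$ lowers neither $U$ nor $V$ and reduces the number of blocks. So all these products are positive, and the ordering is efficient. For $3\le i\le m-2$, put
$$\det\nolimits_i=P_{i-1}N_{i+1}-N_{i-1}P_{i+1},$$
$$A_i=P_i(N_{i-1}+N_{i+1}),\qquad A_i'=N_i(P_{i-1}+P_{i+1}).$$

**Claim.** *For every $W>0$, at most $16W$ indices have $\det_i\le0$ and $\min(A_i,A_i')\le W$.*

We may take $W$ to be a positive integer. Suppose the claim fails. The second symmetry preserves the determinants and exchanges $A_i$ with $A_i'$. So we may assume that there are $2W$ such $a$-blocks, congruent modulo $4$, with $A_i'\le W$.

For these blocks, put $\alpha_i=N_iP_{i-1}$ and $\beta_i=N_iP_{i+1}$, both integers in $[1,W]$. Put $r_i=P_iN_{i-1}/\alpha_i$.

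- Moving block $i$ above block $i-1$ changes $(U,V)$ by $(r_i\alpha_i,-\alpha_i)$.
- Moving it below block $i+1$ raises $V$ by $\beta_i$. It lowers $U$ by $P_iN_{i+1}$, which is at most $r_i\beta_i$ because $\det_i\le0$.

Two lists of $W$ integers in $[1,W]$ have nonempty sublists with equal sums. To see this, match each of the $W+1$ partial sums of the list with smaller total to the least partial sum of the other list that is at least as large. The differences lie in $\{0,\dots,W-1\}$, so two of them coincide.

Apply this to the $\alpha_i$ of the $W$ blocks with largest $r_i$ and the $\beta_i$ of the other $W$ blocks. The corresponding moves leave $V$ unchanged and do not lower $U$. Each of them removes two blocks. This contradiction proves the claim.

Now apply Lemma 5 with
$$\mu_i=\min(P_{i-1}+P_{i+1},\ N_{i-1}+N_{i+1}).$$
By (5), $M^2/(\tau n)\ge C_0\sqrt\theta/16$. Since $\tau\ge1$, $M$ is large. By the symmetries, we may assume that at least $M/10$ regular indices are $a$-blocks with $P_{i-1}+P_{i+1}\le\tau$. Keep those in the most common residue class modulo $10$.

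Put $W=C\tau n/M$, so that $W\le CM/C_0$. Each kept $i$ has $A_i'\le W$. Also, $A_j\le W$ for each $j=i\pm2$ with $P_j\le\tau$. By the claim, at least $cM$ kept indices have $\det_i>0$, and $\det_j>0$ for each such $j$.

Fix one of them, and let $\tau'=c\tau/2$ with the constant $c$ of Lemma 5. Set $p=i-2$ if $P_{i-2}\ge\tau'$, and $p=i-4$ otherwise. In both cases $P_p\ge\tau'$, because $\mu_{i-3}>2\tau'$. Define $q\in\{i+2,i+4\}$ in the same way.

The polygon from $z_p$ to $z_q$ is convex, since all its inner vertices have positive determinant. As determinants are integers,
$$\ell_{pq}(x_i)-y_i\ge\ell_{i-2,i+2}(x_i)-y_i=\frac{\det_i}{P_{i-1}+P_{i+1}}\ge\frac1\tau .$$
The intervals $[p,q]$ are disjoint. They are $\tau'$-rich because $\mu_i,\mu_{i+1}>\tau'$. Lemma 4 and (5) now give
$$\frac{C_0\sqrt\theta}{16}\le\frac{M^2}{\tau n}\le C\log^3(C\theta).$$
For large $C_0$, this fails for every $\theta\ge1$. ∎

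## D Proofs of Theorem 2 and Corollary 1

### D.1 Theorem 2

Use the weights $1/n^g_y$, and let $(U_0,V_0)$ belong to the given ordering $o$. For $0<\eta\le w^2$, let $\Phi(\eta)$ be the maximum over orderings $\tilde o$ of
$$\min\bigl(U(\tilde o)-U_0,\ V(\tilde o)-V_0\bigr)-\eta|\tilde o| .$$
Let $o_\eta$ be a maximizer with the largest $U+V$.

*Step 1: $|o_\eta|\le C(w^2/\eta)^{1/3}$.* Suppose $\eta|o_\eta|^3\ge C_0w^2$ for a large constant $C_0$. Exchanging blocks $i$ and $i+1$ shows that $P_iN_{i+1}\ge\eta$. Hence $o_\eta$ is efficient.

Apply Lemma 5 with $\mu_i=\min(P_i,N_i)\ge\eta/w$. By (5), $\eta M^2/(\tau w)\ge C_0\sqrt\theta/16$. Since $\tau w\ge\eta$, $M$ is large. By the symmetries, we may assume that at least $M/10$ regular indices are $a$-blocks with $P_i\le\tau$. Keep those in the most common residue class modulo $10$. Their windows $(i-2,i+2)$ have area at most $A=C\tau w/M$.

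Suppose $k$ of these windows have gain at least $-\eta$. Every outcome of their threshold lotteries removes two blocks. Lemma 1 then gives a regrouping with $2k$ fewer blocks, $\Delta V\ge0$ and $\Delta U\ge-k\eta-A$. Maximality forces $k\le A/\eta\le CM/C_0$.

So at least $cM$ kept indices have $\ell_{i-2,i+2}(x_i)-y_i\ge\eta/\tau$. Their intervals $[i-2,i+2]$ are disjoint and $c\tau$-rich, and $P_{i\pm2}>c\tau$. Lemma 4 and (5) give $C_0\sqrt\theta\le C\log^3(C\theta)$, which is false for large $C_0$.

*Step 2: the loss.* By Step 1,
$$\Phi(2\eta)\ge\Phi(\eta)-\eta|o_\eta|\ge\Phi(\eta)-C(w\eta)^{2/3}.$$
Also $\Phi(\eta)\ge-\eta|o|$, a bound that tends to $0$ with $\eta$. Summing over $\eta/2,\eta/4,\dots$ gives $\Phi(\eta)\ge-C(w\eta)^{2/3}$.

Take $\eta$ to be a large constant times $m^{-3}$. We obtain an ordering $o^+$ with at most $m-4$ blocks and
$$U\ge U_0-\varepsilon,\qquad V\ge V_0-\varepsilon,\qquad \varepsilon=C/m^2 .$$
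For bounded $m\ge6$, any two-block ordering will do.

*Step 3: restoring the disparity.* The signed disparity is $G=\alpha U-\beta V+\text{const}$. Here $(\alpha,\beta)=(1,1)$ for xAUC, and $(\alpha,\beta)=(n_0^b/n_0,\,n_0^a/n_0)$ for PRF. Exchanging the groups if necessary, assume $G(o^+)\ge G(o)$.

Let $o'$ be the first member of the chain through $o^+$ (Appendix A) with $G(o')\ge G(o)$. Then $|o'|\le|o^+|+4\le m$. The chain starts at the minimum of $G$, and each step raises $G$ by at most $\delta$. So $G(o')\le G(o)+\delta$.

As a set of pairs, $o'$ is contained in $o^+$. Hence $V(o')\ge V_0-\varepsilon$, and then $G(o')\ge G(o)$ gives $U(o')\ge U_0-\beta\varepsilon/\alpha$. By (1), the AUC decreases by at most
$$\varepsilon\,\frac{k_{ab}\beta/\alpha+k_{ba}}{n_0n_1}\le\varepsilon$$
for both choices of $(\alpha,\beta)$. ∎

### D.2 Corollary 1

For $N$ i.i.d. observations, $\Pr[\sup|\hat F-F|>\epsilon]\le2e^{-2N\epsilon^2}$ [11]. So with probability at least $1-\zeta$, all four empirical score distributions are within $\epsilon=\sqrt{\log(8/\zeta)/(2n_*)}$ of the true ones on every half-line.

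Under an order-preserving rule, the scores of one group that rank below a given instance of the other form a half-line. Replace the two empirical distributions in an xAUC by the true ones, one at a time. This changes the xAUC by at most $2\epsilon$, for all rules at once.

Apply Theorem 2 with $m=\lceil n_*^{1/4}\rceil+5$ to the ordering that the given rule induces on the sample. Both $1/m^2$ and $\delta$ are $O(\epsilon)$. So the resulting band rule lowers each population xAUC by $O(\epsilon)$ at most, and raises the disparity by $O(\epsilon)$ at most. Within-group comparisons are unchanged, which gives the bound on AUC. ∎

## E Proofs of Theorem 3 and Proposition 2

### E.1 Theorem 3

For each coprime pair $(P,N)\in\{1,\dots,r\}^2$, form a segment of $N$ negatives followed by $P$ positives. Assign the value $\pi=P/(P+N)$ to its instances. List the segments by decreasing $\pi$, writing each twice. Coprime pairs have positive density, so the list has length $\nu=\Theta(r^3)$. Use this list for both groups, so that $n=2\nu$.

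The quantity $U+V+n_1^an_1^b$ is the sum, over cross-group pairs, of the label of the upper instance. For a fixed lower instance, the upper instances form a prefix of the other list. Over any prefix, the sum of the labels is at most the sum of the values $\pi$, with equality at the end of a segment. Hence
$$U+V+n_1^an_1^b\le\sum\max(\pi_{\rm upper},\pi_{\rm lower})-\sum(\pi_{\rm lower}-\pi_{\rm upper})^+.\tag{6}$$

Let $o^*$ list whole segments by decreasing $\pi$, with the four copies of each in the group order $a,b,b,a$. It attains the first sum in (6), so it maximizes AUC. Pairs with different values of $\pi$ contribute equally to $U$ and $V$. The four copies of a segment contribute $2PN$ to each. Since the two lists are identical, both disparities vanish.

Now take an ordering with at most $m$ blocks. Its block boundaries in the two lists split $\{1,\dots,\nu\}$ into at most $m$ index intervals $I$. For each $I$, one group's copy of $I$ lies entirely above the other's. So the last sum in (6) is at least
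$$\sum_I\ \sum_{i<j\text{ in }I}(\pi_i-\pi_j).$$

Distinct values of $\pi$ differ by at least $1/(4r^2)$, and each value occurs at most $4r$ times in the list. Thus $\pi_i-\pi_j\ge\lfloor(j-i)/(4r)\rfloor/(4r^2)$. An interval with $|I|\ge16r$ therefore contributes at least $c|I|^3/r^3$.

If $m\le\nu/(32r)=\Theta(n^{2/3})$, such intervals cover at least $\nu/2$ indices. By convexity, they contribute at least $c\nu^3/(m^2r^3)\ge cn^2/m^2$. Dividing by $n_0n_1\le n^2$ completes the proof. ∎

### E.2 Proposition 2

Let both lists have labels $1,0,1,0,\dots$ and length $2k$, so that $n=4k$. Put $\chi_i=(-1)^{i+1}$. With $D$ as in Appendix A,
$$\sum_{(i,j)\in D}\chi_i\chi_j=|D|-2U-2(k^2-V).$$
So the three preserved counts determine the left side.

For the ordering that alternates single instances, starting with $a$, the left side equals $k$. In any ordering, an $a$-block contributes the product of two sums of consecutive $\chi$'s, which is at most $1$. Hence at least $k$ blocks of $a$ are needed, and at least $2k-1=n/2-1$ blocks in all. ∎
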